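# The Logarithmic Price of Half-Duplex Relaying for Information Freshness in Multi-Hop Line Networks under a Resource Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum average age of information (AoI) on a line of $n$ independent erasure links. The relays are half-duplex, transmission outcomes become known only after each slot, and every relay may transmit in at most a fraction $\eta$ of the slots. For identical links with success probability $p\in(0,1)$, we prove that the minimum over all causal scheduling policies is

$$\frac np+\frac1{2p\eta}+\frac{3\sqrt3}{4\pi p}\ln(1+n\eta^2)+O(1),$$

where the remainder is bounded in terms of $p$ alone. A simple policy attains this value: the source releases updates periodically, and the older of two conflicting updates is abandoned. If interference extends over $K$ hops, the logarithmic term is multiplied by $K$ and the remainder also depends on $K$. For unequal links with success probabilities bounded away from 0 and 1, the excess over the full-duplex age has order $1/\eta+\ln n$, up to an additive constant. Finally, on long lines of identical links, the age-difference policy and all policies that avoid overwriting unforwarded updates have an excess of order at least $\sqrt n$.

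**Index Terms:** Information freshness, age of information, half-duplex relaying, multi-hop networks, coalescing random walks.

## I. Introduction

Remote monitoring systems often deliver measurements through a chain of inexpensive relays. Such relays lose packets, cannot send and receive at the same time, and must save energy. The usual measure of their timeliness is the age of information (AoI), which is the current time minus the generation time of the newest update at the monitor [1]. This paper determines how much the half-duplex and energy restrictions add to the age.

### A. Background

Line networks without interference are well understood. If every link transmits in every slot, the average AoI is $\sum_i1/p_i$, where $p_i$ is the success probability of link $i$ [2]. A continuous-time counterpart appears in [3]. With exponential transmission times, preemptively serving the newest update is optimal [4]. A constraint on the transmission rate was studied for one hop in [5], and recently for the version age of an interference-free line in [6].

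Less is known when links conflict. Talak, Karaman and Modiano [7] and Tripathi, Talak and Modiano [8] optimized stationary randomized schedules. If link $i$ is activated with frequency $f_i$, such a schedule has average AoI $\sum_i1/(p_if_i)$. On a half-duplex line of identical links, this is at least $2(n-1)/p$. Reference [8] also proposed the age-difference and age-debt policies as better-performing heuristics. For global status updating, [9] obtained a schedule whose additive gap from a lower bound is linear in the network size. Resource-constrained two-hop systems were studied in [10]–[12].

### B. Motivation and Contributions

Our starting point is the work of Gu, Wang, Chen, Li and Vucetic [11]. They asked what AoI a resource-constrained multi-hop system can achieve, and whether a simple policy comes close to it. They treated one half-duplex relay using a constrained Markov decision process, and found numerically that a policy with two thresholds is nearly optimal. The state of that decision process gains a coordinate with each hop, so long lines require a different method. Our contributions are as follows.

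- For identical links, we determine the optimal average AoI to within an additive constant that is uniform in the number of hops and the budget. The lower bound covers centralized, randomized and history-dependent policies. A local policy, newest-first relaying (NFR), matches it.
- For unequal links with success probabilities bounded away from 0 and 1, we determine the order of the optimal excess over $\sum_i1/p_i$, and show that NFR attains it.
- For identical links, we show that protecting updates with a large age gain forces an excess of order at least $\sqrt n$. This applies to the age-difference policy of [8].

To our knowledge, even the logarithmic order of the half-duplex penalty was not previously known.

The proofs treat age gains as masses carried by coalescing random walks. This is a controlled version of the aggregation models of Scheidegger [13] and Takayasu et al. [14]. We also use the classical correspondence between three walkers on a line and diffusion in a wedge of angle $\pi/3$ [15], [16]. The new steps are to show that a scheduler cannot profitably avoid the coalescences, and that NFR pays essentially the minimum price for them.

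### C. Organization

Section II gives the model and Section III states the results. Sections IV and V prove the lower and upper bounds, respectively. Section VI treats policies that protect updates, and Section VII concludes. The lemmas are proved in the appendices.

***Notation***: We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. The positive constants $c$ and $C$ may change from line to line. They depend only on the parameters $K,p_-,p_+$ defined below, and never on $n$, $\eta$ or the policy.

## II. System Model and Problem Formulation

### A. System Description

Node 0 is the source, nodes $1,\dots,n-1$ are relays, and node $n\ge2$ is the destination. Link $i$ leads from node $i-1$ to node $i$. Time is slotted, the source generates updates at will, and each other node stores the newest update it has received.

A transmission on link $i$ takes one slot and succeeds with probability $p_i\in[p_-,p_+]\subset(0,1)$, independently across links and slots. The links are *identical* if $p_-=p_+=p$.

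Fix an integer $K\ge1$. Distinct links $i,j$ with $|i-j|\le K$ cannot be active in the same slot. The half-duplex constraint is the case $K=1$.

We assign node $i$ the *position* $L_i=\sum_{j\le i}1/p_j$, and measure distances in these units. An update being transmitted then advances by a random amount in $[0,1/p_-]$ with mean 1. The variance of this increment lies in $[v_-,v_+]$, where $v_-=1/p_+-1$ and $v_+=1/p_--1$.

### B. Age of Information

Let $w_i(t)\in\{0,1\}$ indicate that link $i$ is active in slot $t$. The ages at the start of each slot satisfy $a_0(t)=0$ and, for $i\ge1$, $a_i(1)=1$ and

$$a_i(t+1)=\begin{cases}a_{i-1}(t)+1,&\text{if link $i$ is active and succeeds,}\\ a_i(t)+1,&\text{otherwise.}\end{cases}\tag{1}$$

The *age gain* of link $i$ is $g_i=a_i-a_{i-1}\ge0$.

For each slot $s\ge1$ we introduce a *tag* $s$. At time $t\ge s$, it sits at the furthest node whose update was generated at time $s$ or later. Denote its position by $Y_s(t)$. Tags have the following properties.

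- Tag $s$ starts at the source at time $s$, and moves exactly when its outgoing link is active and succeeds.
- Tags never overtake one another, and tags that meet stay together.
- The number of tags at node $i-1$ is $g_i$.

If tag $s$ reaches the destination at time $s+D_s$, then

$$a_n(t)=\sum_{s\le t}\mathbf 1\{D_s>t-s\}.\tag{2}$$

### C. Optimization Problem Formulation

A policy $\theta$ chooses the active links using the entire past and independent randomness. It does not know current or future transmission outcomes. Its average AoI is

$$\overline\Delta(\theta)=\limsup_{\Theta\to\infty}\frac1\Theta\sum_{t=1}^\Theta\mathbb E[a_n(t)].$$

Given $\eta\in(0,1]$, the policy is *feasible* if

$$\limsup_{\Theta\to\infty}\frac1\Theta\sum_{t=1}^\Theta\mathbb E[w_i(t)]\le\eta,\qquad i=2,\dots,n.\tag{3}$$

Let $\Delta^*(n,\eta)$ be the infimum of $\overline\Delta(\theta)$ over feasible policies. The problem of [11] is the case $n=2$, $K=1$.

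## III. Main Results

### A. Low-Complexity Policy $\theta_{\rm NFR}$

Set

$$\Lambda=\frac K{p_-},\qquad T=\left\lceil\max\left\{\frac1{p_-\eta},\,2\Lambda\right\}\right\rceil.\tag{4}$$

**Definition 1 (Newest-First Relaying).** The source releases a *live* update every $T$ slots. Each live update is transmitted in every slot and moves on when it succeeds. After each release and each slot, the live updates are *pruned*, in order from newest to oldest: an update is abandoned if it is at most $\Lambda$ ahead of the nearest newer update that is still live. Abandoned updates are never transmitted again.

At the start of a slot, live updates are more than $\Lambda$ apart, and hence more than $K$ hops apart. They therefore neither conflict nor overwrite one another. Each update uses link $i$ at most $1/p_i$ times on average, so that link has transmission rate at most $1/(p_iT)\le\eta$. Thus $\theta_{\rm NFR}$ is feasible.

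For identical links and $K=1$, a relay simply gives up its update once its upstream neighbor holds a newer live one.

### B. Minimum Average AoI

**Theorem 1.** *Suppose the links are identical, and let $\kappa=3\sqrt3/(4\pi)$. There is a constant $C=C(p,K)$ such that, for all $n\ge2$ and $\eta\in(0,1]$, both $\Delta^*(n,\eta)$ and $\overline\Delta(\theta_{\rm NFR})$ lie within $C$ of*

$$\frac np+\frac1{2p\eta}+\frac{\kappa K}{p}\ln(1+n\eta^2).\tag{5}$$

**Remark 1.** The first term in (5) is the age of an unconstrained full-duplex line. The second is the cost of spacing the updates, which already arises on one hop [5]. The third is the cost of interference. It stays bounded until the line has about $\eta^{-2}$ hops, and grows logarithmically afterwards.

**Remark 2.** NFR also meets the budget at the source, so Theorem 1 is unchanged if (3) is imposed on link 1. Since NFR does not depend on $n$, its guarantee holds simultaneously at every node $i\ge2$.

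**Theorem 2.** *For arbitrary $p_i\in[p_-,p_+]\subset(0,1)$, all $n\ge2$ and all $\eta\in(0,1]$,*

$$L_n+c\left(\frac1\eta+\ln n\right)-C\le\Delta^*(n,\eta)\le\overline\Delta(\theta_{\rm NFR})\le L_n+C\left(\frac1\eta+\ln n\right).\tag{6}$$

### C. Policies that Protect Updates

NFR abandons an update however large its age gain is. The next result shows that systematically protecting such updates is costly. Put $g_i=0$ for $i>n$.

**Definition 2.** A policy is *protective* if, for $2\le i\le n$, it never activates link $i-1$ in a slot where

$$g_{i-1}>0\quad\text{and}\quad g_i>g_{i-1}+\max_{1\le j\le K}g_{i+j}.$$

A policy that never sends a newer update to a relay holding an unforwarded one is protective. So is the age-difference policy of [8] with identical links, unit weights and unknown channel states, which activates a conflict-free set of maximum total gain. Indeed, suppose link $i-1$ were active under the displayed condition. Removing it and at most one link among $i+1,\dots,i+K$, and then adding link $i$, would increase the total gain.

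**Theorem 3.** *Suppose the links are identical. There are $c>0$ and $n_0$, depending only on $p$ and $K$, such that every protective policy satisfies $\overline\Delta(\theta)\ge n/p+c\sqrt n$ for $n\ge n_0$.*

## IV. Proof of Theorems 1 and 2: Lower Bounds for All Policies

We first bound the excess age below by the time that tags spend waiting. We then show that a tag must wait whenever another group of tags joins it from behind, and count these events. The lemmas of this section are proved in Appendix A.

### A. Age and Idle Time

An undelivered tag is *idle* if its outgoing link is inactive. Let $I_s(h)$ count the idle slots of tag $s$ among its first $h$ slots. Then

$$Y_s(s+h)=\min\{h,D_s\}-I_s(h)+M_s(h),\tag{7}$$

where $M_s$ is a martingale that starts at zero and has increments bounded by $1/p_-$. Note that $D_s\ge n$.

For a uniformly bounded family $(X_s)$, let $\langle X_s\rangle$ be the limit of $\Theta^{-1}\sum_{s\le\Theta}\mathbb E[X_s]$ along a fixed free ultrafilter. We use only that this average is linear, monotone, invariant under shifts of $s$, and at most the corresponding limit superior. Define the nondecreasing function $e(h)=\langle I_s(h)\rangle$.

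**Lemma 1.** *Every policy satisfies $\overline\Delta(\theta)\ge L_n+e(h)$ for all $h\ge1$. If the policy is feasible and $h\ge T_1:=1/(p_2\eta)$, then $e(h)\ge T_1/2-2/p_-$.*

### B. Drift of Three Walkers

The following calculation is used for both the lower and the upper bounds.

**Lemma 2.** *Let $\xi_0,\xi_1,\xi_2$ be the increments on three distinct active links, with variances $v_0,v_1,v_2$. Let $0\le A\le S$ and $S\ge2/p_-$. Suppose that $A'=A+\xi_0-\xi_1$ and $S'=S+\xi_0-\xi_2$ always satisfy $0\le A'\le S'$. If $f(A,S)=S^{-\gamma}\varphi(A/S)$, where $\varphi$ is smooth on $[0,1]$ and $0\le\gamma\le1$, then*

$$\mathbb E[f(A',S')]-f(A,S)=S^{-2-\gamma}\left[\tfrac12Q\varphi(A/S)+O(\gamma+1/S)\right].\tag{8}$$

*The implied constant depends only on $\varphi$ and $p_-$, and*

$$Q\varphi(z)=v_0\big[(1-z)^2\varphi''-2(1-z)\varphi'\big]+v_1\varphi''+v_2\big[z^2\varphi''+2z\varphi'\big].\tag{9}$$

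With $\beta=3v_+/v_-$, define

$$F(z)=\frac{e^\beta-e^{\beta z}}{e^\beta-1},\qquad G(z)=\frac{e^{-\beta z}-e^{-\beta}}{1-e^{-\beta}},\qquad u(z)=2\kappa\int_z^1\frac{dw}{1-w+w^2}.\tag{10}$$

All three functions decrease from 1 to 0 on $[0,1]$. For $u$, this follows from $\int_0^1(1-w+w^2)^{-1}dw=2\pi/(3\sqrt3)$, which is the origin of $\kappa$. Substituting into (9) gives

$$QF\le(2v_+-\beta v_-)|F'|\le-c,\qquad QG\ge(\beta v_--2v_+)|G'|\ge0.\tag{11}$$

For identical links with common variance $v$,

$$Qu=2v\big((1-z+z^2)u'\big)'=0.\tag{12}$$

The function $u$ is the wedge exit probability mentioned in the introduction.

### C. Counting Coalescences

Take $\varphi=u$ for Theorem 1 and $\varphi=G$ for Theorem 2. In both cases $Q\varphi\ge0$. Put $\alpha=|\varphi'(1)|>0$.

Fix an integer $y$ with $1\le y\le n$, and set

$$r=\lceil\sqrt y\rceil,\qquad \lambda_k=rk^{12},\qquad t_k=s+\max\{y,\lambda_{k+1}\}.$$

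Let $\sigma_k$ be the time at which tag $s+\lambda_k$ meets tag $s$. It is nondecreasing in $k$. Define

$$E_k=\big\{Y_s(t_k)-Y_{s+\lambda_k}(t_k)>\Lambda,\ \ \sigma_k\le s+n,\ \ \sigma_k<\sigma_{k+1}\big\}.$$

**Lemma 3.** *Every policy satisfies $e(n)-e(y)\ge(K/p_+)\sum_k\langle\mathbf 1_{E_k}\rangle$.*

**Lemma 4.** *Suppose that*

$$e(h)\le(yh)^{1/4}\quad\text{for all integers }h\in(y,n].\tag{13}$$

*There is a constant $k_0$ such that, whenever $k\ge k_0$ and $\lambda_{k+1}^2\le n/2$,*

$$\langle\mathbf 1_{E_k}\rangle\ge\varphi\!\left(\frac{\lambda_k}{\lambda_{k+1}}\right)-\frac C{k^2}-C\,\frac{\lambda_{k+1}-\lambda_k}{\sqrt n}.\tag{14}$$

Expanding $\varphi$ at 1 gives $\varphi(\lambda_k/\lambda_{k+1})\ge\alpha\ln(\lambda_{k+1}/\lambda_k)-C/k^2$. When we sum (14) over the admissible $k$, the logarithms telescope and the errors total at most $C$. By Lemma 3, condition (13) therefore implies

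$$e(n)-e(y)\ge\mu\ln(n/y)-C,\qquad \mu:=\frac{K\alpha}{2p_+}.\tag{15}$$

If no $k$ is admissible, then $n/y\le C$ and (15) is immediate.

### D. Completing the Lower Bound

Consider a feasible policy, and put $y_0=\lceil T_1^2\rceil$. We claim that

$$\overline\Delta(\theta)\ge L_n+\frac1{2p_2\eta}+\mu\ln(1+n\eta^2)-C.\tag{16}$$

If $n\le y_0$, the logarithm is bounded and Lemma 1 proves the claim.

Otherwise, let $y$ be the largest integer in $[y_0,n]$ with $e(y)>(y_0y)^{1/4}$, taking $y=y_0$ if there is none. Then (13) holds. Moreover,

$$e(y)\ge T_1/2+\mu\ln(y/y_0)-C.\tag{17}$$

For $y=y_0$, this is Lemma 1. For $y>y_0$, write $q=(y/y_0)^{1/4}\ge1$. Then

$$e(y)>T_1q\ge T_1/2+q/2\ge T_1/2+4\mu\ln q-C,$$

which is (17).

Adding (15) and (17) gives $e(n)\ge T_1/2+\mu\ln(n/y_0)-C$. Since $n>y_0$, we have $1+n\eta^2\le Cn/y_0$. Lemma 1 now yields (16).

For Theorem 1, $\alpha=2\kappa$ and $\mu=\kappa K/p$, so (16) is the required lower bound. For Theorem 2, combine (16) with $\ln n\le\ln(1+n\eta^2)+2/\eta$.

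## V. Proof of Theorems 1 and 2: Performance Analysis for NFR

The lemmas of this section are proved in Appendix B.

### A. Reduction to Handovers

Under NFR, older updates never affect newer ones. We may therefore extend the line indefinitely, with $p_i=p_n$ for $i>n$, without changing the deliveries at node $n$.

Fix one release, call it update 0, and reset the clock to 0. Update $j$ is then released at time $jT$. The *carrier* is the oldest live update with a nonnegative index. When the carrier is abandoned, the next live update takes its place, at most $\Lambda$ behind it. We call this a *handover*.

Let $Y(t)$ be the carrier's position after $t$ slots and the ensuing pruning, but before any release at time $t$. Let $N(t)$ count the handovers up to that point. There is a martingale $M$, starting at zero and with increments bounded by $1/p_-$, such that

$$t+M(t)-\Lambda N(t)\le Y(t)\le t+M(t).\tag{18}$$

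Every handover increases the carrier's index, so $\Lambda N(t)\le\Lambda t/T\le t/2$. The Azuma–Hoeffding inequality gives

$$\Pr\{Y(t)<t/4\}\le e^{-ct}.\tag{19}$$

Let $\tau$ be the first time that $Y(t)\ge L_n$, and put $t_*=\lceil4L_n\rceil$. The carrier advances at most one hop per slot, so $Y(\tau)=L_n$. By (19), $\mathbb E[(\tau-t_*)^+]\le C$. There are at most two handovers per unit time. Optional stopping in (18) thus gives

$$\mathbb E[\tau]\le L_n+\Lambda\,\mathbb E[N(t_*)]+C.$$

By time $\tau$, the destination has an update at least as new as update 0. The law of $\tau$ is the same for every release, and a tag waits on average $(T-1)/2$ slots for the next release. It follows from (2) that

$$\overline\Delta(\theta_{\rm NFR})\le L_n+\frac T2+\Lambda\,\mathbb E[N(t_*)]+C.\tag{20}$$

### B. Number of Handovers

Put $f_\gamma(A,S)=S^{-\gamma}F(A/S)$. By (8) and (11), we can fix constants $\gamma_0\in(0,1]$ and $R\ge2\Lambda$ such that, in the setting of Lemma 2,

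$$\mathbb E[f_\gamma(A',S')]-f_\gamma(A,S)\le-cS^{-2-\gamma}\qquad\text{for }S\ge R,\ \gamma\in\{0,\gamma_0\}.\tag{21}$$

The *followers* are the live updates newer than the carrier. Suppose there are $m$ of them. Let $x_k$ be $R$ plus the distance from the carrier to the $k$th nearest follower. Our potentials have the form

$$\Phi_f=\sum_{k=1}^{m-1}f(x_k,x_{k+1}).$$

A pruning first deletes some followers, never the newest one, and then causes at most one handover. The handover is *regular* if $m\ge2$ after the deletions, and *exceptional* if $m=1$. The next lemma controls the effect of deletions and handovers on the potential.

**Lemma 5.** *Let $f=f_\gamma$ with $\gamma\ge0$. For $0<A\le B\le S$,*

$$f(A,S)\le f(A,B)+f(B,S).\tag{22}$$

*If $0\le\delta<A$ and $S-A\ge\delta$, then*

$$f(A-\delta,S-\delta)-f(A,S)\le f(A-\delta,A)-f(S-\delta,S).\tag{23}$$

In sums over slots below, coordinates are taken at the start of the slot. In sums over handovers, they are taken immediately before the handover.

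**Lemma 6.** *For arbitrary links, $\mathbb E[N(t)]\le C\ln(2+t/T)$. Over the infinite horizon, the expected number of exceptional handovers is at most $C$, and*

$$\mathbb E\Bigg[\sum_{\text{slots}}\ \sum_{k=2}^m x_k^{-3}+\sum_{\text{regular handovers}}x_2^{-1}\Bigg]\le C.\tag{24}$$

Estimate (24) bounds the errors that arise when the exact profile $u$ is used in the potential. This leads to the sharp count.

**Lemma 7.** *Suppose the links are identical, $\ell\ge4(R+\Lambda)$ and $t\le\ell^2$. Then*

$$\mathbb E[N(t)]\le2\kappa\ln^+(\ell/T)+C.$$

Substituting Lemma 6 into (20) proves the upper bound in Theorem 2.

For Theorem 1, apply Lemma 7 with $\ell=\max\{\sqrt{t_*},4(R+\Lambda)\}$. Since $\ell^2\le Cn$ and $T\ge1/\eta$,

$$\mathbb E[N(t_*)]\le\kappa\ln(1+n\eta^2)+C.$$

Also, $T\le1/(p\eta)+C$ and $\Lambda=K/p$. Hence (20) matches (16) up to a constant, and both theorems are proved. ∎

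## VI. Proof of Theorem 3: The Cost of Protecting Updates

We construct an event of probability bounded away from zero on which a protective policy must idle some tag for order $\sqrt n$ slots.

Let $\lambda=\lceil\sqrt n\rceil$, and consider the five tags

$$(s_0,\dots,s_4)=(s,\ s+\lambda,\ s+5\lambda,\ s+6\lambda,\ s+7\lambda)$$

during $[s,s+n]$. Let $J$ be their total idle time in this interval, so that $\langle J\rangle\le5e(n)$.

Define walks $Z_0,\dots,Z_4$ as follows. For $t\le s_j$, put $Z_j(t)=t-s_j$, and extend $Y_{s_j}$ in the same way. Afterwards, $Z_j$ uses the increment of tag $s_j$ whenever that tag is active and has not met its predecessor $s_{j-1}$. (Tag $s_0$ has no predecessor.) In all other slots, $Z_j$ uses an independent increment with the same law.

No transmission outcome is used twice, so the five walks are independent and their law does not depend on the policy. Up to and including the time at which tag $s_j$ meets its predecessor,

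$$0\le Z_j-Y_{s_j}\le J/p.\tag{25}$$

Normalize positions by subtracting $t-s$ and dividing by $\lambda$, and rescale time to $[0,1]$. By Donsker's theorem, the walks converge to independent Brownian motions started at $0,-1,-5,-6,-7$. Consider the following curves:

- $\zeta_0=0$, $\zeta_1=-1$ and $\zeta_4=-7$;
- $\zeta_2$ rises linearly from $-5$ to $-1/2$ on $[0,1/2]$, and is then constant;
- $\zeta_3=-6$ on $[0,2/3]$, and then rises linearly to $-1/2$.

For large $n$, with probability at least a constant $q>0$, every $Z_j$ stays within $1/10$ of $\zeta_j$.

Suppose that this event occurs and that $J\le p\lambda/10$. By (25), each tag stays within $1/5$ of its curve until it meets its predecessor. Thus $s_0$ remains at least $3\lambda/5$ ahead of $s_1$ in the original units, which is more than $K$ hops for large $n$. Since tags cannot overtake, $s_2$ meets $s_1$ before normalized time $2/3$, and $s_3$ joins them after that time. Tag $s_4$ remains strictly behind $s_3$ throughout.

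Consider the slot in which $s_3$ joins, and let $i-1$ be the link it crosses. Counting tags at the start of that slot gives

$$g_i>4\lambda,\qquad 0<g_{i-1}\le2\lambda,\qquad \max_{1\le j\le K}g_{i+j}\le\lambda.$$

A protective policy cannot activate link $i-1$ in this state, which is a contradiction.

Therefore $J>p\lambda/10$ with probability at least $q$. Hence $e(n)\ge qp\lambda/50$, and Lemma 1 completes the proof. ∎

## VII. Conclusions

For a line of identical erasure links, Theorem 1 determines the optimal average AoI to within an additive constant for every length and budget. Periodic releases with priority for the newer update attain it. Theorem 2 shows that the logarithmic order persists for unequal links with success probabilities bounded away from 0 and 1. Theorem 3 shows that, on identical links, protective policies pay at least order $\sqrt n$.

We have not identified an exactly optimal policy. The additive constant is not optimized and may be large, so the results are most informative for long lines or tight budgets. The sharp logarithmic coefficient for unequal links remains open.

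## Appendix A: Proof of Lemmas in Section IV

### A. Proof of Lemma 1

For the first claim, we may assume $\overline\Delta=\overline\Delta(\theta)<\infty$. For $H\ge h$, (2) gives

$$\sum_{t\le\Theta+H}a_n(t)\ge\sum_{s\le\Theta}\min\{D_s,H\}.$$

Hence $\langle\min\{D_s,H\}\rangle\le\overline\Delta$ and $\langle\mathbf 1\{D_s>H\}\rangle\le\overline\Delta/H$. By (7),

$$\overline\Delta\ge\langle Y_s(s+H)\rangle+e(H)\ge L_n(1-\overline\Delta/H)+e(h).$$

Letting $H\to\infty$ proves the claim.

A tag can reach node 2 within $j$ slots only if link 2 succeeds in one of those slots. By (3), this event has averaged probability at most $jp_2\eta=j/T_1$. Among its first $h\ge T_1$ slots, a tag therefore spends on average at least

$$\sum_{j=0}^{h-1}(1-j/T_1)^+\ge T_1/2$$

slots at nodes 0 and 1. On average, at most $1/p_1+1/p_2$ of these slots are active. ∎

### B. Proof of Lemma 2

The variables $\xi_j-1$ are independent, centered and bounded. They move $(A,S)$ in the directions $(1,1)$, $(-1,0)$ and $(0,-1)$, respectively. The segment from $(A,S)$ to $(A',S')$ stays in the cone $\{0\le A\le S\}$, and its second coordinate is at least $S/2$. All third derivatives of $f$ on this segment are $O(S^{-3-\gamma})$. By Taylor's formula, the expected change is

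$$\tfrac12\big[v_0(\partial_A+\partial_S)^2+v_1\partial_A^2+v_2\partial_S^2\big]f+O(S^{-3-\gamma}).$$

Terms that differentiate the factor $S^{-\gamma}$ are $O(\gamma S^{-2-\gamma})$. The remaining terms give (9). ∎

### C. Proof of Lemma 3

On $E_k$, the number of hops between tags $s+\lambda_k$ and $s$ falls from more than $K$ to zero during $[t_k,\sigma_k]$. It falls by at most one per slot. For each $d=1,\dots,K$, select a slot in which it falls from $d$ to $d-1$. All selected slots lie in $[s+y,s+n)$. In each of them, one of the $K$ links immediately behind tag $s$ is active and succeeds.

These $K$ links conflict with one another, so at most one is active in any slot. If the same slot were selected for $k<k'$, the two rear tags would be together before meeting tag $s$. This would give $\sigma_k=\sigma_{k'}$, contradicting $\sigma_k<\sigma_{k+1}\le\sigma_{k'}$. There are consequently at least $K\sum_k\mathbf 1_{E_k}$ successes on these links during $[s+y,s+n)$.

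Whenever one of these links is active, tag $s$ is idle. The expected number of successes is therefore at most $p_+\mathbb E[I_s(n)-I_s(y)]$. Averaging over $s$ proves the lemma. ∎

### D. Proof of Lemma 4

Put

$$\rho=rk^{10},\qquad H=\min\{\lfloor n/2\rfloor,\ r^2k^{28}\},\qquad h_0=t_k-s.$$

Choose $k_0$ so that $\rho\ge2\Lambda$ for $k\ge k_0$. We have $h_0\le Cr^2k^{12}$ and $y<h_0+H\le n$.

Let $J$ be the total idle time, before time $t_k+H$, of the tags $s$, $s+\lambda_k$ and $s+\lambda_{k+1}$. Shift invariance and (13) give

$$\langle J\rangle\le3e(h_0+H)\le Crk^7.\tag{26}$$

Write $A=Y_s-Y_{s+\lambda_k}$ and $S=Y_s-Y_{s+\lambda_{k+1}}$. By (7),

$$\big\langle|A(t_k)-\lambda_k|+|S(t_k)-\lambda_{k+1}|\big\rangle\le C\sqrt{h_0}+C\langle J\rangle\le Crk^7.\tag{27}$$

In particular, $A(t_k)\le\Lambda$ has averaged probability at most $Ck^{-5}$.

*Which gap closes first.* Let $\nu$ be the first time from $t_k$ onwards at which $A=0$ or $A=S$, capped at $t_k+H$. Consider

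$$X(t)=\varphi\!\left(\frac{A(t)+\rho}{S(t)+\rho}\right).$$

This is a $(C/\rho)$-Lipschitz function of $(A,S)$. By (27) and $\rho/\lambda_k=k^{-2}$,

$$\langle X(t_k)\rangle\ge\varphi(\lambda_k/\lambda_{k+1})-Ck^{-2}.$$

Before time $\nu$, the three tags occupy distinct nodes. If all are active, Lemma 2 and $Q\varphi\ge0$ show that the conditional drift of $X$ is at least $-C/\rho^3$. If some tag is idle, $X$ changes by at most $C/\rho$. Since $H/\rho^3\le k^{-2}$ and $\langle J\rangle/\rho\le Ck^{-3}$,

$$\langle X(\nu)\rangle\ge\varphi(\lambda_k/\lambda_{k+1})-Ck^{-2}.\tag{28}$$

Let $W$ be the event that $b=S-A$ remains positive throughout $[t_k,t_k+H]$. We have $X\le1$, and $X=0$ when $A=S$. Therefore

$$X(\nu)\le\mathbf 1_{E_k}+\mathbf 1\{A(t_k)\le\Lambda\}+\mathbf 1_W.\tag{29}$$

*The probability of $W$.* Let $\nu'$ be the first time from $t_k$ onwards at which $b=0$ or $b\ge\sqrt H$, capped at $t_k+H$. The increments of $b$ are bounded, and are centered when both rear tags are active. Thus

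$$\langle b(\nu')\rangle\le C\langle b(t_k)+J\rangle.$$

If $\nu'>t_k$, the quantity $b(\sqrt H+1/p_--b)$ is nonnegative up to time $\nu'$. Before that time, its drift is at most $-2v_-$ when both rear tags are active, and at most $C\sqrt H$ otherwise. Hence

$$\langle\nu'-t_k\rangle\le C\sqrt H\,\langle b(t_k)+J\rangle.$$

On $W$, either $b(\nu')\ge\sqrt H$ or $\nu'-t_k=H$. Markov's inequality, (26) and (27) now give

$$\langle\mathbf 1_W\rangle\le C\,\frac{\lambda_{k+1}-\lambda_k}{\sqrt H}\le C\,\frac{\lambda_{k+1}-\lambda_k}{\sqrt n}+Ck^{-3}.$$

Together with (28) and (29), this proves (14). ∎

## Appendix B: Proof of Lemmas in Section V

### A. Proof of Lemma 5

The function $\psi(x)=F(e^{-x})$ vanishes at zero. It is concave on $[0,\infty)$ because $z|F'(z)|$ increases with $z$, and hence it is subadditive. Since $B^{-\gamma}\ge S^{-\gamma}$, this proves (22).

For (23), we may assume $\delta>0$. Put

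$$r_1=\ln\frac A{A-\delta},\quad r_2=\ln\frac SA,\quad r_1'=\ln\frac{S-\delta}{A-\delta},\quad r_2'=\ln\frac S{S-\delta}.$$

Then $r_1+r_2=r_1'+r_2'$ and $r_2'\le\min\{r_1,r_2\}$. It follows that $r_1'\ge r_1$, that $r_1'r_2'\le r_1r_2$, and that

$$\psi(r_1')+\psi(r_2')\le\psi(r_1)+\psi(r_2).$$

Convexity of the exponential and concavity of $\psi$ also give

$$(e^{\gamma r_2'}-1)\psi(r_1')\le\frac{r_2'}{r_2}\,\frac{r_1'}{r_1}\,(e^{\gamma r_2}-1)\psi(r_1)\le(e^{\gamma r_2}-1)\psi(r_1).$$

Adding the two displayed inequalities and multiplying by $S^{-\gamma}$ yields (23). ∎

### B. Proof of Lemma 6

*Exceptional handovers.* The newest update always has position at most $T/p_-$. An exceptional handover at time $t$ therefore requires $Y(t)\le T/p_-+\Lambda\le2T/p_-$. For $t>8T/p_-$, this has probability at most $e^{-ct}$ by (19). At most $8/p_-$ handovers occur earlier. The expected total is thus at most $C$.

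Now fix $\gamma\in\{0,\gamma_0\}$, and let $f=f_\gamma$. The potential $\Phi_f$ is nonnegative and starts at zero. We examine each way in which it can change.

*Slots and deletions.* By (21), a slot decreases $\Phi_f$ in conditional expectation by at least $c\sum_{k\ge2}x_k^{-2-\gamma}$. Deleting the first follower removes a nonnegative term. Deleting an interior follower does not increase $\Phi_f$, by (22). An exceptional handover leaves $\Phi_f$ equal to zero.

*Regular handovers.* Write $x_1=R+\delta$ and $x_2=R+\delta+b$. Here $\delta\le\Lambda$, while $b$ and all later gaps exceed $\Lambda$. The new coordinates are $x_k-\delta$ for $k\ge2$. Applying (23) and telescoping, the potential decreases by at least

$$f(x_1,x_2)-f(x_2-\delta,x_2)\ge c(b-\delta)x_2^{-1-\gamma}\ge0.$$

If $b\ge2\Lambda$, this decrease is at least $cx_2^{-\gamma}$.

Suppose instead that $b<2\Lambda$. The pruning after a release can abandon only the previously newest update, so it cannot cause a regular handover. The handover thus follows a slot, and at the start of that slot $x_2\le R+4\Lambda$. The number of such handovers is therefore at most $C\sum_{\text{slots}}\sum_{k\ge2}x_k^{-2-\gamma}$.

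*Releases.* Let $b_j$ be the position of update $j-1$ at time $jT$, and put $S_j=R+Y(jT)$. That update has been live for exactly $T$ slots, so

$$0\le b_j\le T/p_-,\qquad\mathbb E[b_j]=T.\tag{30}$$

Release $j$ adds at most $f(S_j-b_j,S_j)$ to the potential. This is always at most 1. On the event $Y(jT)\ge jT/4$, it is at most

$$Cb_jS_j^{-1-\gamma}\le C(jT)^{-\gamma}/j.\tag{31}$$

Summing all these changes up to time $t$ and using (19), we obtain

$$\mathbb E\Bigg[\sum_{\text{slots}}\sum_{k\ge2}x_k^{-2-\gamma}+\sum_{\text{regular handovers}}x_2^{-\gamma}\Bigg]\le C+C\sum_{1\le j\le t/T}j^{-1-\gamma}.$$

The case $\gamma=0$ gives the bound on $\mathbb E[N(t)]$. The case $\gamma=\gamma_0$, with $t\to\infty$, gives (24). ∎

### C. Proof of Lemma 7

We use the potential $\Phi_U$, where

$$U(A,S)=\min\big\{u(A/S),\ (\ell/S)^{\gamma_0}F(A/S)\big\}.$$

*Deletions.* The function $z|u'(z)|$ increases on $[0,1]$. For each fixed $w>0$, the function $x\mapsto\min\{u(e^{-x}),wF(e^{-x})\}$ is therefore concave and vanishes at zero. Since $(\ell/S)^{\gamma_0}$ decreases in $S$, $U$ satisfies (22). Thus deletions do not increase $\Phi_U$.

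*Slots.* Bound each term after the slot by the branch of the minimum that was smaller before it. The first branch has drift at most $CS^{-3}$, by (8) and (12). The second has nonpositive drift, by (21). The drift of $\Phi_U$ is consequently at most $C\sum_{k\ge2}x_k^{-3}$.

*Regular handovers.* If the second branch is the smaller one at a point $A<S$, then

$$(\ell/S)^{\gamma_0}\le\sup_{0\le z<1}\frac{u(z)}{F(z)}\le C.$$

Whichever branch is smaller at $(A,S)$, its derivative along the segment to $(A-\delta,S-\delta)$ is therefore at most $C(S-A)/S^2$ in absolute value. Shifting the coordinates increases the remaining terms by a total of at most

$$C\sum_{k\ge2}\frac{x_{k+1}-x_k}{x_{k+1}^2}\le\frac C{x_2}.$$

The removed term $U(x_1,x_2)$ is nonnegative. It is at least $1-C/x_2$ when $x_2\le\ell$, because $x_1\le R+\Lambda$. The potential thus decreases by at least $\mathbf 1\{x_2\le\ell\}-C/x_2$.

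Write $U_j=U(S_j-b_j,S_j)$, which bounds the increase at release $j$. Summing the changes and using (24),

$$\mathbb E\big[\#\{\text{regular handovers with }x_2\le\ell\}\big]\le C+\sum_{j\ge1}\mathbb E[U_j].\tag{32}$$

*Releases.* Since $U_j\le1$, the events $Y(jT)<jT/4$ contribute at most $C$ to the last sum. Outside these events, as in (31),

$$U_j\le\frac Cj\min\left\{1,\left(\frac\ell{jT}\right)^{\gamma_0}\right\}.\tag{33}$$

The indices $j>\ell/T$ therefore contribute at most $C$.

For the other indices, (18) and Lemma 6 give $\mathbb E|Y(jT)-jT|\le C\sqrt{jT}$. Hence

$$\Pr\{Y(jT)<jT(1-j^{-1/4})\}\le Cj^{-1/4}.\tag{34}$$

Since $1-w+w^2\ge w$, we have $u(z)\le2\kappa\ln(1/z)$. Outside the event in (34), and for $j$ larger than a constant, it follows that

$$U_j\le\frac{2\kappa b_j}{S_j-b_j}\le2\kappa\,(1+Cj^{-1/4})\,\frac{b_j}{jT}.$$

Combining this with (19), (30), (33) and (34) gives $\mathbb E[U_j]\le2\kappa/j+Cj^{-5/4}$. The right side of (32) is thus at most $2\kappa\ln^+(\ell/T)+C$.

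*Regular handovers with $x_2>\ell$.* Let $d=x_1-R$. Define $\Psi=\big((1-2d/\ell)^+\big)^2$ when $m\ge1$, and $\Psi=0$ when $m=0$.

During a slot, $d$ has a bounded centered increment, so the drift of $\Psi$ is at most $C/\ell^2$. Deletions and handovers do not increase $\Psi$. A release increases it only if $m=0$, and then by at most 1. The number of such releases is at most one plus the number of exceptional handovers.

At a regular handover with $x_2>\ell$, the distance $d$ changes from at most $\ell/4$ to at least $\ell/2$. Hence $\Psi$ decreases by at least $1/4$. The expected number of these handovers by time $t$ is therefore at most $C+Ct/\ell^2\le C$.

Adding this bound, the bound on (32), and the expected number of exceptional handovers proves the lemma. ∎
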